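\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\acts}{\mathcal{A}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\regret}{\operatorname{Regret}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Computational Price of Generalized Mixability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized mixability lets one replace the Shannon entropy in Vovk's aggregating algorithm by another entropy and keep constant regret. The replacement is known not to improve the regret bound. We determine what it can do for running time when the experts are too numerous to list. Suppose the experts are described by their answers to $m$ binary questions, and that we can optimize a strongly convex regularizer of radius $D$, as efficient algorithms with $O(\sqrt{DT})$ regret do. We turn any such regularizer into an entropy whose aggregating algorithm is efficient and has regret $(\sqrt{2Dm}+O(D))/\eta$ for every $\eta$-mixable loss and every horizon. We then prove that this entropy is optimal, leading constant included. For $1\ll D\ll m$, any player that does better needs $e^{\Omega(D)}$ optimizations, although regret $O(D\log m)/\eta$ is possible with unlimited computation. Under the planted clique hypothesis the same barrier appears without oracles. Against all clusterings of $n$ items, polynomial time allows regret $O(n^{3/2})$ and no smaller exponent, whereas Shannon entropy gives $O(n\log n)$.
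\end{abstract}

\section{Introduction}

For a mixable loss, the aggregating algorithm \cite{Vovk98} has regret that is logarithmic in the number of experts and independent of the number of rounds. Reid, Frongillo, Williamson and Mehta \cite{Reid} showed that its analysis survives when Shannon entropy is replaced by another entropy $\Phi$, provided the loss is $\Phi$-mixable. They asked which entropy is best. If only regret matters, the answer is now known to be Shannon entropy \cite{MW}.

That answer leaves out a common reason for changing the entropy. When the experts are all the clusterings or rankings of a set, exponential weights may be intractable, and efficient algorithms use another regularizer on a convex relaxation. Their regret bounds grow like $\sqrt T$. To get constant regret the regularizer must also be steep at the boundary, as Reid et al.\ observed on the simplex. We compute the cost of adding this steepness, and show that no efficient player can avoid it, whether or not the player is built from an entropy.

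\subsection{Mixability With Implicit Pools of Experts}

Let $X$ be a finite set of outcomes, $\acts$ a set of actions and $\ell:\acts\to\R^X$ a loss. A \emph{pool} is a set $\Theta\subseteq\{0,1\}^m$, where $\theta_q$ is the answer of expert $\theta$ to question $q$. In round $t$ the player is shown a question $q^t$ and two actions $a^t_0,a^t_1$. Each expert recommends the action indexed by its answer. The player chooses $\hat a^t\in\acts$ and then sees the outcome $x^t$. Its regret is
\[
 \regret(T):=\sum_{t=1}^T\ell_{x^t}(\hat a^t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell_{x^t}\bigl(a^t_{\theta_{q^t}}\bigr).
\]

\begin{definition}[Mixability]\label{def:mix}
A loss is \emph{$\eta$-mixable} if for all $a_0,a_1\in\acts$ and $w\in[0,1]$ some $\hat a\in\acts$ satisfies
\begin{equation}\label{eq:mix}
 \ell_x(\hat a)\le-\eta^{-1}\log\bigl((1-w)e^{-\eta\ell_x(a_0)}+we^{-\eta\ell_x(a_1)}\bigr)\quad\text{for all }x\in X.
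\end{equation}
The supremum of such $\eta>0$ is denoted $\eta_\ell$.
\end{definition}

By induction the same inequality holds for any finite mixture. The aggregating algorithm then has regret at most $\eta^{-1}\log|\Theta|$, but it sums over $\Theta$ in every round. Running a separate two-expert copy for each question is efficient, and gives $\eta^{-1}m\log2$. We ask how far below this an efficient player can go.

When discussing running time we assume that losses can be evaluated, and \eqref{eq:mix} solved, to $b$ bits of accuracy in time polynomial in $b$ and the input length. This is true of the log and Brier losses.

\subsection{Contributions}

Theorem~\ref{thm:upper} converts any regularizer of radius $D$ into an entropy whose generalized aggregating algorithm has regret at most $(\sqrt{2Dm}+4D+1)/\eta$. The algorithm runs in polynomial time given an oracle for the dual of the regularizer.

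Our main result, Theorem~\ref{thm:oracle}, is a matching unconditional lower bound. When $\log m\ll D\ll m$, the best horizon-independent regret achievable with polynomially many oracle calls is
\[
 (1+o(1))\,\frac{\sqrt{2Dm}}{\eta_\ell}.
\]
Thus $\sqrt{2Dm}$ takes the place of $\log|\Theta|$ in Vovk's bound, and the dependence on the loss stays the same. No smoothness of the loss is assumed.

Theorem~\ref{thm:cluster} removes the oracle for a natural pool, the clusterings of $n$ items. Assuming planted clique is hard, the best polynomial-time regret for a mixable loss is $\min\{\sqrt{nT},n^{3/2}\}$, up to a factor $n^\varepsilon$ for arbitrarily small $\varepsilon$. The rate $\sqrt{nT}$ is efficiently achievable even for absolute loss. So for this pool mixability does not improve the exponent until $T$ exceeds $n^2$.

\subsection{Related Work}

Vovk \cite{Vovk98} proved his bound optimal for large pools, and a theorem of Watkins extends this to any fixed number of experts \cite{Vovk99}. Mhammedi and Williamson \cite{MW} showed, under smoothness assumptions, that a loss is $\Phi$-mixable exactly when $\eta_\ell\Phi$ minus negative Shannon entropy is convex. They deduced that Shannon entropy gives the best bound. Our Lemma~\ref{lem:local} is the sufficiency half of their criterion, applied to one question at a time. Lemma~\ref{lem:witness} combines two known descriptions of mixability, through the curvature of the Bayes risk \cite{Erven12} and through the central condition \cite{Erven15}. None of these results limits the player's computation.

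Efficient algorithms with $\sqrt T$ regret for questions about pairs were given by Hazan, Kale and Shalev-Shwartz \cite{HKS} and by Christiano \cite{Christiano}, whose log-determinant regularizer we use. Adding a small steep term to a regularizer is a familiar device in bandit problems \cite{BCL}. Hazan and Koren \cite{HK} proved oracle lower bounds for obtaining sublinear regret at all, and Awasthi et al.\ \cite{Awasthi} used planted clique to bound the coefficient of $\sqrt T$ in local learning with many labels. In our setting $\sqrt{DT}$ regret is easy, and only the improvement promised by mixability is hard. A related quadratic gap is known for statistical query learning of noisy halfspaces \cite{DDKWZ}. Hiding the successive pieces of a maximum from an oracle is a classical technique in optimization \cite{Nemirovski}.

The exponent $3/2$ is foreshadowed by the low-degree lower bounds of Luo and Gao \cite{LG} for batch estimation of block models. Our reduction hides one unknown clique among many known ones, an idea that Kothari, Vempala, Wein and Xu \cite{KVWX} used to prove hardness of exact recovery. The additional step here is to extract a clique from a player who need not recover anything.

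\section{Mixable Entropies From Regularizers}

This section carries generalized mixability over to convex relaxations of a pool and constructs our entropy. Omitted proofs are in the appendix.

\subsection{Definitions and Notation}

A \emph{relaxation} of $\Theta$ is a compact convex set $C$ with $\Theta\subseteq C\subseteq[0,1]^m$. An \emph{entropy} is a convex, lower semi-continuous $\Phi:C\to\R$. Its \emph{dual} and \emph{radius} are
\[
 \Phi^*(y):=\max_{\mu\in C}\inner{\mu,y}-\Phi(\mu),
 \qquad
 \rad(\Phi):=\max_{\theta\in\Theta}\Phi(\theta)-\min_{\mu\in C}\Phi(\mu).
\]
We write $e_q$ for the $q$th unit vector and $h(u):=u\log u+(1-u)\log(1-u)$.

Reid et al.\ express their mixability bound as a difference of two values of the dual \cite[Lemma 2]{Reid}. That form makes sense on any relaxation, so we take it as the definition.

\begin{definition}[$\Phi$-mixability]\label{def:phimix}
A loss is \emph{$\Phi$-mixable} if for every $y\in\R^m$, question $q$ and actions $a_0,a_1$, some $\hat a$ satisfies
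\begin{equation}\label{eq:phimix}
 \ell_x(\hat a)\le\ell_x(a_0)+\Phi^*(y)-\Phi^*(y+s_xe_q)\quad\text{for all }x\in X,
\end{equation}
where $s_x:=\ell_x(a_0)-\ell_x(a_1)$. The \emph{generalized aggregating algorithm} (GAA) starts from $y^0=0$, plays such an $\hat a$, and adds $s_xe_q$ to $y$ on seeing $x$.
\end{definition}

The total loss of expert $\theta$ is $\sum_t\ell_{x^t}(a_0^t)-\inner{\theta,y^T}$. Summing \eqref{eq:phimix} over the rounds, as in \cite{Reid}, therefore gives
\begin{equation}\label{eq:telescope}
 \regret(T)\le\Phi^*(0)-\Phi^*(y^T)+\max_{\theta\in\Theta}\inner{\theta,y^T}\le\rad(\Phi).
\end{equation}
Vovk's algorithm is the case $\Phi^*(y)=\eta^{-1}\log\sum_\theta e^{\eta\inner{\theta,y}}$.

\begin{definition}[Regularizer]
An entropy $\Psi$ is a \emph{regularizer} if $\Psi(\mu)-\mu_q^2/2$ is convex for each $q$.
\end{definition}

This is the usual hypothesis for following the regularized leader. With radius $D$ it gives regret $\sqrt{2DT}$ for convex losses with values in $[0,1]$.

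\begin{example}[Clusterings]\label{ex:cluster}
The experts are the partitions of $n$ items, and the $m=\binom n2$ questions ask whether two items share a cluster. Let $M(\mu)$ be the symmetric matrix with unit diagonal and off-diagonal entries $\mu$. Let $C$ consist of the $\mu\in[0,1]^m$ with $M(\mu)$ positive semidefinite. Following \cite{Christiano}, put
\[
 \Psi(\mu):=-4\log\det Y,\qquad Y:=I+M(\mu).
\]
The second derivative of $\Psi$ in a matrix direction $V$ is $4\|Z\|_F^2$, where $Z=Y^{-1/2}VY^{-1/2}$. Since $|V_{ij}|\le\|Z\|\sqrt{Y_{ii}Y_{jj}}=2\|Z\|$, this is a regularizer. Its radius is at most $4n\log2$, because $1\le\det Y\le2^n$. Its dual is a convex program that the ellipsoid method solves in polynomial time.
\end{example}

A pool with a regularizer of small radius cannot be large.

\begin{lemma}\label{lem:size}
If $\Theta$ has a regularizer of radius at most $D$, then $\log|\Theta|\le8D\log(m+1)$.
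\end{lemma}

A player who knows the whole function $\Psi^*$ can therefore run Vovk's algorithm on all $\theta\in C\cap\{0,1\}^m$ with $\Psi(\theta)\le\min\Psi+D$. Its regret is at most $8\eta^{-1}D\log(m+1)$.

\subsection{Correcting a Regularizer at the Boundary}

For $\Phi$-mixability it suffices to be as curved as Shannon entropy on each question separately.

\begin{lemma}\label{lem:local}
Suppose $\Phi(\mu)-h(\mu_q)$ is convex. For every $y$ there is a $w\in[0,1]$ such that
\begin{equation}\label{eq:local}
 sw\le\Phi^*(y+se_q)-\Phi^*(y)\le\log(1-w+we^s)\quad\text{for all }s\in\R.
\end{equation}
If the hypothesis holds for every $q$, then every $\eta$-mixable loss is $\eta^{-1}\Phi$-mixable.
\end{lemma}

A large multiple of a regularizer has this curvature except near $\mu_q=0$ and $\mu_q=1$. We add the missing part. Given a regularizer $\Psi$ of radius at most $D$, let $\beta:=2+\sqrt{m/(2D)}$ and
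\[
 g(u):=\begin{cases}
 u\log(\beta u)+\dfrac{1-\beta^2u^2}{2\beta},&0\le u\le1/\beta,\\[1ex]
 0,&u>1/\beta,
 \end{cases}
 \qquad
 \chi(u):=g(\min\{u,1-u\}).
\]
The \emph{corrected entropy} is
\begin{equation}\label{eq:corrected}
 \Phi(\mu):=(\beta+2)\Psi(\mu)+\sum_{q=1}^m\chi(\mu_q).
\end{equation}

\begin{theorem}\label{thm:upper}
Every $\eta$-mixable loss is $\eta^{-1}\Phi$-mixable for the corrected entropy, and $\rad(\Phi)\le\sqrt{2Dm}+4D$. Given an oracle for $\Psi^*$, the GAA can be implemented in time polynomial in $m$ and $t$ in round $t$, with
\[
 \regret(T)\le\eta^{-1}\bigl(\sqrt{2Dm}+4D+1\bigr)\quad\text{for all }T.
\]
For a known horizon $T<m$, the bound can be achieved with $T$ in place of $m$.
\end{theorem}

\section{Optimality of the Corrected Entropy}

The correction in \eqref{eq:corrected} treats the questions separately and ignores the structure of the pool, so one might expect to improve on it. We show that this is impossible, first for oracle access and then for clusterings.

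Call a loss \emph{regular} if it is non-negative, its superprediction set $\{s\in\R^X:s\ge\ell(a)\text{ for some }a\}$ is closed, and $0<\eta_\ell<\infty$. Closedness makes such a loss $\eta_\ell$-mixable. The log and Brier losses are regular. Both lower bounds use the loss only through the next lemma.

\begin{lemma}\label{lem:witness}
Let $\ell$ be regular, $\eta'>\eta_\ell$ and $\zeta>0$. There are distinct distributions $P_0,P_1$ on $X$ with positive dyadic rational entries, and actions $a_0,a_1$, such that
\begin{enumerate}
\item[(i)] $|\log(P_1(x)/P_0(x))|\le\zeta$ for all $x$;
\item[(ii)] $\E_{x\sim P_1}[\ell_x(a_0)-\ell_x(a_1)]\ge\KL(P_1\|P_0)/\eta'$;
\item[(iii)] $\E_{x\sim P_0}\exp\bigl(\eta_\ell(\ell_x(a_0)-\ell_x(a))\bigr)\le1$ for all $a\in\acts$.
\end{enumerate}
\end{lemma}

\subsection{Smaller Regret Requires Exponentially Many Oracle Calls}

An \emph{oracle player} knows $\ell$, $m$ and $D$. Its only access to the pool is an oracle that returns the exact value and gradient of $\Psi^*$ at points of its choice. Each call thus solves one regularized optimization over $C$. The player may randomize, and its other computation is unrestricted.

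\begin{theorem}\label{thm:oracle}
For every regular loss and $\varepsilon>0$ there is a $c>0$ with the following property. Let $1/c\le D\le cm$, and consider any oracle player that makes at most $e^{cD}$ calls. Then there are a pool $\Theta\subseteq\{0,1\}^m$, a regularizer of radius at most $D$, and a fixed sequence of $T\le m/c$ rounds on which, with probability at least $1-\varepsilon$,
\[
 \regret(T)\ge(1-\varepsilon)\frac{\sqrt{2Dm}}{\eta_\ell}.
\]
\end{theorem}

Polynomially many calls are fewer than $e^{cD}$ when $D\gg\log m$, so Theorems~\ref{thm:upper} and~\ref{thm:oracle} then agree in the leading constant. By Lemma~\ref{lem:size} the obstacle is computational. For example, if $D=\log^2m$ then full knowledge of $\Psi^*$ gives regret $O(\log^3m)$, while polynomially many calls give order $\sqrt m\log m$.

The proof, in Appendix~\ref{app:oracle}, hides a single expert who answers $1$ to a random fraction $\rho$ of the questions. Noisy evidence about one question moves the player's belief by about $\rho$. This uses about $\rho^2$ of the regularizer's radius but costs about $\rho$ in regret. The oracle can conceal the expert until the radius is used up, which gives $m\rho^2\approx D$ and regret of order $\sqrt{Dm}$. To get the exact constant we release the evidence in many small stages, disclosing some answers after each so that the belief about the others returns to $\rho$.

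\subsection{Clustering in Polynomial Time}

The \emph{planted clique hypothesis} (see \cite[Conjecture 2.6]{KVWX}) concerns the random graph $G(N,1/2)$ and the same graph with a clique added on $\lceil N^\gamma\rceil$ uniformly random vertices. It states that for $\gamma<1/2$ no randomized polynomial-time test distinguishes the two with both error probabilities tending to zero.

\begin{theorem}\label{thm:cluster}
Let $\ell$ be regular and let $\Theta$ be the clusterings of $n$ items.
\begin{enumerate}
\item[(a)] A polynomial-time GAA has regret at most $(2n^{3/2}+13n)/\eta_\ell$ at every horizon. For a known horizon $T$, regret $(3\sqrt{nT}+13n)/\eta_\ell$ is also achievable in polynomial time.
\item[(b)] Assume the planted clique hypothesis. Let $\tau\in(1,2]$ be rational and $\varepsilon>0$. No randomized polynomial-time player has, for all large $n$, expected regret at most $n^{(1+\tau)/2-\varepsilon}$ on every sequence of at most $n^\tau$ rounds.
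\end{enumerate}
\end{theorem}

Taking $\tau=2$ rules out regret $n^{3/2-\varepsilon}$ for every entropy with a polynomial-time GAA, whether it is defined on the simplex or on a relaxation. Shannon entropy has regret at most $\eta_\ell^{-1}n\log n$. Absolute loss has no such gap. Example~\ref{ex:cluster} gives it regret $O(\sqrt{nT})$ in polynomial time, and for $T\ge n$ independent two-expert games on $\lfloor n/2\rfloor$ disjoint pairs show that no player does better.

\section{Conclusions and Open Questions}

The freedom to choose an entropy, introduced in \cite{Reid}, becomes useful once computation is limited. For players who reach the pool through a regularizer, the corrected entropy is asymptotically optimal in the worst case, and the same entropy serves every regular loss.

\subsection{Which Pools Are Easier?}

Theorem~\ref{thm:oracle} does not prevent a player from exploiting the structure of a particular pool. The proof of Theorem~\ref{thm:cluster} needs polynomially many clusters. We do not know the polynomial-time regret for partitions into three clusters.

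\subsection{What If the Advice Takes Many Values?}

In our games the experts split into two groups in each round. The lower bounds apply equally when more groups are allowed, but Theorem~\ref{thm:upper} does not. It remains to find the optimal correction as a function of the number of answers per question.

\begin{thebibliography}{99}
\bibitem{Vovk98} V. Vovk. A game of prediction with expert advice. \emph{J. Comput. Syst. Sci.}, 56, 1998.
\bibitem{Reid} M. D. Reid, R. M. Frongillo, R. C. Williamson and N. Mehta. Generalized mixability via entropic duality. arXiv:1406.6130, 2014.
\bibitem{MW} Z. Mhammedi and R. C. Williamson. Constant regret, generalized mixability, and mirror descent. \emph{NeurIPS}, 2018. arXiv:1802.06965.
\bibitem{Vovk99} V. Vovk. Derandomizing stochastic prediction strategies. \emph{Machine Learning}, 35, 1999.
\bibitem{Erven12} T. van Erven, M. D. Reid and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. \emph{JMLR}, 13, 2012.
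\bibitem{Erven15} T. van Erven, P. Gr\"unwald, N. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015.
\bibitem{HKS} E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. \emph{COLT}, 2012. arXiv:1204.0136.
\bibitem{Christiano} P. Christiano. Online local learning via semidefinite programming. \emph{STOC}, 2014. arXiv:1403.5287.
\bibitem{BCL} S. Bubeck, M. B. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem{HK} E. Hazan and T. Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem{Awasthi} P. Awasthi, M. Charikar, K. A. Lai and A. Risteski. Label optimal regret bounds for online local learning. \emph{COLT}, 2015. arXiv:1503.02193.
\bibitem{DDKWZ} I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. \emph{COLT}, 2023.
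\bibitem{Nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem{LG} Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.}, 52, 2024.
\bibitem{KVWX} P. K. Kothari, S. S. Vempala, A. S. Wein and J. Xu. Is planted coloring easier than planted clique? \emph{COLT}, 2023. arXiv:2303.00252.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Suppose $\Theta$ shatters $d$ questions. Choose one expert for each of the $2^d$ answer patterns and draw one of these experts uniformly. Let $\mu^i\in C$ be its conditional mean given the first $i$ of the $d$ answers. At step $i$ the corresponding coordinate moves from $1/2$ to $0$ or $1$, so $\E\Psi(\mu^i)\ge\E\Psi(\mu^{i-1})+1/8$. Hence $d\le8D$, and the Sauer--Shelah lemma gives $|\Theta|\le(m+1)^{8D}$.
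\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\mu^*$ minimize $G(\mu):=\Phi(\mu)-\inner{\mu,y}$ and put $w:=\mu^*_q$. Using $\mu^*$ in the definition of $\Phi^*(y+se_q)$ gives the first inequality.

For the second, take $\mu\in C$, $u:=\mu_q$ and $\lambda\in(0,1)$. Since $G(\mu)-h(\mu_q)$ is convex,
\begin{align*}
 0&\le G(\mu^*+\lambda(\mu-\mu^*))-G(\mu^*)\\
 &\le\lambda\bigl[G(\mu)-G(\mu^*)-h(u)+h(w)\bigr]+h(w+\lambda(u-w))-h(w).
\end{align*}
Dividing by $\lambda$ and letting $\lambda\to0$ gives $G(\mu)-G(\mu^*)\ge\operatorname{kl}(u\|w)$, the binary relative entropy. (If $w\in\{0,1\}$, this forces $u=w$.) Therefore
\[
 \Phi^*(y+se_q)-\Phi^*(y)\le\max_{u\in[0,1]}\bigl[su-\operatorname{kl}(u\|w)\bigr]=\log(1-w+we^s).
\]
For the last claim, rescale the loss so that $\eta=1$. The right side of \eqref{eq:mix} is then $\ell_x(a_0)-\log(1-w+we^{s_x})$, so \eqref{eq:local} implies \eqref{eq:phimix}.
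\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $L(p):=\inf_a\inner{p,\ell(a)}$ and $H(p):=\sum_xp_x\log p_x$. The superprediction set $S$ is closed and lies in the non-negative orthant, so the infimum is attained when $p$ is strictly positive. It is convex, because the right side of \eqref{eq:mix} is at most the weighted average of the two losses.

We first show that $\varphi:=H+\eta'L$ is not convex on the open simplex. As $\ell$ is not $\eta'$-mixable, there are actions $a'_0,a'_1$ and positive weights $w=(w_0,w_1)$ summing to one such that the vector $z_x:=-\frac1{\eta'}\log\sum_bw_be^{-\eta'\ell_x(a'_b)}$ lies outside $S$. Separation gives a distribution $p$ with $\inner{p,z}<L(p)$. Since $\ell\ge0$, mixing in a little of the uniform distribution preserves this, so we take $p$ strictly positive. Let $\nu_x(b)\propto w_be^{-\eta'\ell_x(a'_b)}$. Then
\[
 \eta'z_x=\eta'\sum_b\nu_x(b)\ell_x(a'_b)+\KL(\nu_x\|w).
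\]
Factor the joint law $p_x\nu_x(b)$ as $\bar\nu(b)p^b_x$. The $p$-average of $\KL(\nu_x\|w)$ is at least the mutual information $\sum_b\bar\nu(b)H(p^b)-H(p)$. Hence $\varphi(p)>\sum_b\bar\nu(b)\varphi(p^b)$, while $p=\sum_b\bar\nu(b)p^b$.

Being continuous, $\varphi$ violates midpoint convexity on some interior segment with dyadic endpoints. Divide the segment into $2^k$ equal pieces. Some second difference is negative, so there are neighboring points $P_-,P_0,P_+$ with $2\varphi(P_0)>\varphi(P_-)+\varphi(P_+)$. For large $k$ both $P_\pm$ satisfy (i). With $a_-,a_0,a_+$ optimal for these distributions, the inequality reads
\[
 \eta'\sum_\pm\inner{P_\pm,\ell(a_0)-\ell(a_\pm)}>\sum_\pm\KL(P_\pm\|P_0).
\]
One of the two signs gives (ii).

For (iii), put $u_x:=\eta_\ell(\ell_x(a_0)-\ell_x(a))$ and apply \eqref{eq:mix} to $a_0$ and $a$. Optimality of $a_0$ for $P_0$ gives $\E_{P_0}\log(1-w+we^{u_x})\le0$ for all $w\in[0,1]$. Now differentiate at $w=0$.
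\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale the loss so that $\eta=1$, and let $\alpha:=\beta+2$.

\paragraph{Mixability and radius.}
The function $g$ is continuously differentiable on $(0,\infty)$, has $g''(u)=(1/u-\beta)_+$, and decreases from $1/(2\beta)$ to $0$. As $\beta\ge2$, the function $\chi$ is convex with values in $[0,1/(2\beta)]$. For $0<u\le1/2$,
\[
 \alpha+\chi''(u)\ge\frac1u+2\ge\frac1u+\frac1{1-u}=h''(u),
\]
and the case $u\ge1/2$ is symmetric. So $\alpha u^2/2+\chi(u)-h(u)$ is convex, and hence so is $\Phi(\mu)-h(\mu_q)$ for each $q$. Lemma~\ref{lem:local} gives $\Phi$-mixability, and
\[
 \rad(\Phi)\le\alpha D+\frac m{2\beta}\le\sqrt{2Dm}+4D.
\]

For a known horizon $T<m$, define $\beta$ with $T$ in place of $m$. In round $t$ use the entropy $\Phi_t$ that includes $\chi(\mu_q)$ only for $q\in\{q^1,\dots,q^t\}$. Lemma~\ref{lem:local} still applies to $q^t$. Since $\Phi_t^*\le\Phi_{t-1}^*$, the sum in \eqref{eq:telescope} is at most $\max_\Theta\Phi_T-\min_C\Phi_0\le\alpha D+T/(2\beta)$.

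\paragraph{Evaluating the dual.}
Since $g$ is convex and non-increasing, $|\chi(u)-\chi(u')|\le g(0)-g(|u-u'|)\le2|u-u'|^{1/2}$. Let $\chi^*$ be the dual of $\chi$ on $[0,1]$. The function
\[
 \chi_B(u):=\min_{u'\in[0,1]}\bigl[\chi(u')+B|u-u'|\bigr]=\max_{|z|\le B}\bigl[zu-\chi^*(z)\bigr]
\]
is then within $1/B$ of $\chi$. By the minimax theorem, $\Phi^*(y)$ is within $m/B$ of
\[
 \min_{z\in[-B,B]^m}\ \alpha\Psi^*\Bigl(\frac{y-z}\alpha\Bigr)+\sum_q\chi^*(z_q).
\]
The objective is convex and $1$-Lipschitz in each coordinate. The ellipsoid method minimizes such a function over the box to accuracy $\epsilon$, from approximate function values, in time polynomial in $m$ and $\log(B/\epsilon)$ \cite[Section 4.3]{GLS}. So $\Phi^*$ can be evaluated to any number of bits in polynomial time. The same argument applies to $\Phi_t^*$.

\paragraph{Rounding errors.}
The right side of \eqref{eq:local} is at most $sw+s^2/8$. A difference quotient therefore gives $\tilde w\in[0,1]$ within $\epsilon_t:=1/(8t^2)$ of $w$. Put $\hat w:=(\tilde w+\epsilon_t)/(1+2\epsilon_t)$, so that
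\[
 \hat w\ge\frac w{1+2\epsilon_t},\qquad1-\hat w\ge\frac{1-w}{1+2\epsilon_t}.
\]
Solve \eqref{eq:mix} for the weight $\hat w$ to accuracy $\epsilon_t$. The resulting action satisfies \eqref{eq:phimix} up to $3\epsilon_t$, and $\sum_t3\epsilon_t<1$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Rescale the loss so that $\eta_\ell=1$. Fix a small $\delta\in(0,1/10)$ and define $\rho>0$ by
\[
 (\tfrac12+C_0\delta)\,m\rho^2=D,
\]
where $C_0$ is an absolute constant determined below and $C_0\delta\le1/2$. We work in the limit $D\to\infty$, $D/m\to0$ with $\delta$ fixed, so $\rho\to0$ and $m\rho^2\ge D\to\infty$. ``With high probability'' refers to this limit, uniformly over players. We construct a random instance that does not depend on the player.

\paragraph{A trial.}
Take $P_0,P_1,a_0,a_1$ from Lemma~\ref{lem:witness} with $\eta'=1+\delta$ and $\zeta=\delta^2$. Every round will offer the actions $a_0,a_1$. The \emph{gain} of an action $a$ on outcome $x$ is $\ell_x(a_0)-\ell_x(a)$.

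Draw independent outcomes from $P_b$, and stop when the sum of $\log(P_1/P_0)$ reaches $\delta-\delta^2$ or after $N$ draws. Call the resulting sequence a \emph{trial}, and let $Q_b$ be its law. The final sum is at most $\delta$, so $Q_1\le e^\delta Q_0\le Q_0/(1-\delta)$. Thus for some distribution $Q'$,
\begin{equation}\label{eq:split}
 Q_0=(1-\delta)Q_1+\delta Q'.
\end{equation}
Without the cap $N$, Wald's identity shows that the mean length under $P_1$ is at least $(\delta-\delta^2)/\KL(P_1\|P_0)$. Fix $N$ so that with the cap it is at least $(\delta-2\delta^2)/\KL(P_1\|P_0)$. By Wald's identity and (ii), the mean total gain of $a_1$ in a $Q_1$-trial is at least $(\delta-2\delta^2)/(1+\delta)\ge\delta-3\delta^2$.

\paragraph{The sequence of rounds.}
Give each question $q$ a bit $b_q\sim\text{Bernoulli}(\rho)$ and a lifetime $\sigma_q\ge1$ with $\Pr(\sigma_q\ge j)=(1-\delta)^{j-1}$, all independent. Fix $J$ so large that
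\[
 \Pr(\sigma_q\le J)\ge1-\delta,\qquad\E\bigl[\sigma_q\ones\{\sigma_q\le J\}\bigr]\ge(1-\delta)/\delta.
\]
The pool consists of the single expert $\theta_q:=b_q\ones\{\sigma_q\le J\}$.

The game has stages $j=1,\dots,J$. Stage $j$ runs through $A_j:=\{q:\sigma_q\ge j\}$ in order. For each $q\in A_j$ it draws a fresh trial and asks $q$ once for each outcome in that trial. The trial is drawn from $Q'$ if $q$ lies in $Z_j:=\{q:\sigma_q=j,\ b_q=0\}$, and from $Q_1$ otherwise. There are at most $JNm$ rounds.

Let $\F_j$ be generated by the player's coins, the trials of stages $1,\dots,j$, and the pairs $(\sigma_q,b_q)$ of the questions with $\sigma_q\le j$. Let $\F_j^-$ be generated by $\F_{j-1}$, the set $Z_j$ and the trials of stage $j$. Then $\F_{j-1}\subseteq\F_j^-\subseteq\F_j$.

For $q\in A_j$, all trials before stage $j$ came from $Q_1$, whatever the value of $b_q$. Given $\F_{j-1}$, the pairs $(\sigma_q-j+1,b_q)$ for $q\in A_j$ are therefore independent and have their original law. This has two consequences.
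\begin{enumerate}
\item[(F1)] Given $\F_{j-1}$, the trials of stage $j$ are independent. By \eqref{eq:split} each has law $(1-\rho)Q_0+\rho Q_1$.
\item[(F2)] Given $\F_j^-$, the indicators $\xi_q:=\ones\{\sigma_q=j\}$ for $q\in A_j\setminus Z_j$ are independent, with mean $\pi:=\delta\rho/(1-\delta+\delta\rho)$. If $\xi_q=1$ then $\theta_q=1$.
\end{enumerate}

\paragraph{The regularizer.}
For $0\le j\le J$ put
\[
 c_j:=1+\delta+32\pi j,\qquad\lambda_j:=(1+2\delta)\pi j,\qquad
 f_j(s):=\max_{u\in[0,1]}\bigl[su-\tfrac12c_ju^2-\lambda_ju\bigr].
\]
Since $\pi\to0$, we may assume $c_j\le1+2\delta$ and $\lambda_j\le\delta/4$. We have $0\le f_j(s)\le s_+$, and $f_j'$ takes values in $[0,1]$ and is $(1+\delta)^{-1}$-Lipschitz. Let $\omega:=\delta m\rho^2/J$, $d_0:=0$ and
\[
 d_j:=d_{j-1}+(1+\delta)\pi\lambda_j|A_j|+2\omega,\qquad
 U_j(y):=\sum_{q:\,\sigma_q\le j}\theta_qy_q+\sum_{q:\,\sigma_q>j}f_j(y_q)-d_j.
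\]
The function $U_j$ is convex and $\F_j$-measurable. Combine these pieces using the quadratic entropy:
\[
 U(y):=\max_w\ \sum_{j=0}^Jw_jU_j(y)-\frac\omega2\|w\|^2,
\]
where $w$ ranges over probability vectors. Then $U$ is convex and $\max_jU_j-\omega/2\le U\le\max_jU_j$. The maximizer has the form $w_j=(U_j-v)_+/\omega$ with $v\ge\max_jU_j-\omega$. So a piece more than $\omega$ below the largest has weight zero.

The dual of $\frac\omega2\|w\|^2$ on the simplex has an $\omega^{-1}$-Lipschitz gradient, and changing $y_q$ by $s$ changes each $U_j$ by at most $|s|$. Since $\omega\to\infty$, eventually
\begin{equation}\label{eq:smooth}
 U(y+se_q)-U(y)-s\,\partial_qU(y)\le\frac{s^2}2\Bigl(\frac1{1+\delta}+\frac{J+1}\omega\Bigr)\le\frac{s^2}2.
\end{equation}
As $U_0-\omega/2\le U\le\sum_q(y_q)_+$, the convex conjugate $U^*$ is finite exactly on $C:=[0,1]^m$. Define
\[
 \Psi(\mu):=U^*(\mu)-\rho\sum_q\mu_q,\qquad\text{so that}\qquad\Psi^*(y)=U(y+\rho\ones).
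\]
To see that $\Psi$ is a regularizer, let $\mu$ be a two-valued random point of $C$ with mean $\bar\mu$, and put $s:=\mu_q-\bar\mu_q$. For every $y$, \eqref{eq:smooth} and $\E s=0$ give
\[
 \E U^*(\mu)\ge\E\bigl[\inner{\mu,y+se_q}-U(y+se_q)\bigr]\ge\inner{\bar\mu,y}-U(y)+\tfrac12\operatorname{Var}\mu_q.
\]
Taking the supremum over $y$ shows that $U^*(\mu)-\mu_q^2/2$ is convex. The linear term in $\Psi$ does not affect this.

\paragraph{Later pieces stay hidden.}
We claim that for $1\le j\le J$ and every $\F_j^-$-measurable $y$,
\begin{equation}\label{eq:hidden}
 \Pr\bigl(U_j(y)\ge U_{j-1}(y)-\omega\bigm|\F_j^-\bigr)\le e^{-\omega}.
\end{equation}
Write $U_j(y)-U_{j-1}(y)+d_j-d_{j-1}=\sum_{q\in A_j}Y_q$, with one term for each question. For $q\in Z_j$ we have $Y_q=-f_{j-1}(y_q)\le0$. For the other questions,
\[
 Y_q=f_j(y_q)-f_{j-1}(y_q)+\xi_q\bigl(y_q-f_j(y_q)\bigr).
\]
Let $u$ attain the maximum in $f_j(y_q)$. Using the same $u$ in $f_{j-1}$ gives
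\[
 f_j(y_q)-f_{j-1}(y_q)\le-16\pi u^2-(1+2\delta)\pi u.
\]
Also $y_q-f_j(y_q)\le r:=c_ju+\lambda_j$. Indeed, if $u<1$ then $y_q\le r$ and $f_j\ge0$, and if $u=1$ the left side equals $c_j/2+\lambda_j$. As $0\le r\le3$, we have $e^r-1\le r+2r^2\le r+16u^2+4\lambda_j^2$. By (F2),
\begin{align*}
 \log\E[e^{Y_q}\mid\F_j^-]&\le-16\pi u^2-(1+2\delta)\pi u+\pi(e^r-1)\\
 &\le\pi\lambda_j+4\pi\lambda_j^2\le(1+\delta)\pi\lambda_j.
\end{align*}
Independence and the definition of $d_j$ give $\E[e^{U_j(y)-U_{j-1}(y)}\mid\F_j^-]\le e^{-2\omega}$. Markov's inequality yields \eqref{eq:hidden}.

Now consider a \emph{reference run}, in which calls made during stage $j$ are answered using only the pieces $U_0,\dots,U_{j-1}$. We may assume that the player respects its budget of calls and produces actions whatever answers it receives. In the reference run, every point queried in stage $j$ is $\F_j^-$-measurable, and hence $\F_i^-$-measurable for all $i\ge j$.

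Apply \eqref{eq:hidden} for each $i\ge j$ to each such point, shifted by $\rho\ones$. Apply it also to the point $\rho\ones$ for all $i\ge1$. If $c\le\delta/(2J)$ then $cD\le\omega/2$, so the total failure probability is at most $J^2(e^{cD}+1)e^{-\omega}\to0$. When there is no failure, the omitted pieces have weight zero in a neighborhood of every queried point. By induction over the calls, the real and reference runs then coincide. Moreover,
\begin{equation}\label{eq:origin}
 \Psi^*(0)=U(\rho\ones)\le U_0(\rho\ones)\le m\rho^2/2.
\end{equation}

\paragraph{The radius.}
With high probability $|A_j|\le(1+\delta)(1-\delta)^{j-1}m$ for all $j\le J$, and $\sum_q\theta_q\ge(1-2\delta)\rho m$. Using $\sum_jj(1-\delta)^{j-1}\le\delta^{-2}$ and $\pi\le\delta\rho/(1-\delta)$, we get
\[
 d_J\le\Bigl(\frac{(1+\delta)^2(1+2\delta)}{(1-\delta)^2}+2\delta\Bigr)m\rho^2=(1+O(\delta))\,m\rho^2.
\]
Since $U(y)\ge U_J(y)-\omega/2\ge\inner{\theta,y}-d_J-\omega/2$, we have $U^*(\theta)\le d_J+\omega/2$. Together with \eqref{eq:origin} this gives
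\[
 \rad(\Psi)=\Psi(\theta)+\Psi^*(0)\le d_J+\frac\omega2-(1-2\delta)m\rho^2+\frac{m\rho^2}2\le(\tfrac12+C_0\delta)m\rho^2=D
\]
for a suitable absolute constant $C_0$.

\paragraph{The regret.}
The expert's total gain is a sum of $m$ independent terms, one for each question. If $\theta_q=0$ the term is zero. Otherwise it is the gain of $a_1$ in $\sigma_q\le J$ trials from $Q_1$. Each term has mean at least $\rho(1-\delta)(1-3\delta)$, and variance at most $\rho$ times a constant depending only on $\ell$ and $\delta$. By Chebyshev's inequality the expert gains at least $(1-5\delta)\rho m$ with high probability.

Now consider the player's gain $\Gamma$ during one trial of stage $j$ in the reference run. Condition on $\F_{j-1}$ and on the earlier trials of that stage. Each action is then a function of the preceding outcomes of this trial, so (iii) and optional stopping give $\E_{Q_0}e^\Gamma\le1$. By (F1), the trial has density $1+\rho(Q_1/Q_0-1)$ with respect to $Q_0$. This density has mean $1$ and is within $\rho$ of $1$, so Cauchy--Schwarz gives $\E e^{\Gamma/2}\le(1+\rho^2)^{1/2}$.

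There are at most $Jm$ trials, so the player's total gain $\Gamma_{\rm tot}$ satisfies
\[
 \Pr(\Gamma_{\rm tot}\ge\delta\rho m)\le\exp\bigl((J\rho-\delta)\rho m/2\bigr)\to0.
\]
With high probability, then, the radius is at most $D$, the two runs coincide, and
\[
 \regret\ge(1-6\delta)\rho m=(1-O(\delta))\sqrt{2Dm}.
\]
Choose $\delta$ small in terms of $\varepsilon$, and then $c$ small. Averaging over the random instance gives a fixed instance with the required properties. \qed

\subsection{Proof of Theorem~\ref{thm:cluster}}

Part (a) is Theorem~\ref{thm:upper} applied to Example~\ref{ex:cluster}, with $D=4n\log2$ and $m\le n^2/2$.

For (b), suppose such a player exists. We may assume that $\varepsilon<1/2$ is rational and that $\eta_\ell=1$. Put $\gamma:=(1-\varepsilon)/2$. Apply Lemma~\ref{lem:witness} with $\eta'=2$ and $\zeta=\log2$, so that $P_1\le2P_0$. For an action $a$ write $u_x:=\ell_x(a_0)-\ell_x(a)$ and $v(a):=\E_{P_1}u_x$, and let $\Delta:=v(a_1)>0$. By (iii) and Jensen's inequality, $v(a)\le\log2$ and
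\begin{equation}\label{eq:cost}
 -\E_{P_0}u_x\ge\E_{P_0}[e^{u_x}-1-u_x]\ge\tfrac12\E_{P_1}[e^{u_x}-1-u_x]\ge\tfrac14\,v(a)_+^2.
\end{equation}
So an action that gains under $P_1$ must pay under $P_0$. Let $\kappa:=\Delta^2/64$.

\paragraph{The test.}
The input is a graph $G$ on $N$ vertices and an integer $k\in[N^\gamma,N]$. Add $\lfloor N/k\rfloor$ disjoint $k$-cliques on new vertices, decide all other new edges by fair coins, and relabel the vertices at random. Call the result a \emph{block}. It has $B\le2N$ vertices. If $G$ has a planted $k$-clique, the block is distributed as $G(B,1/2)$ with $\lfloor N/k\rfloor+1$ uniformly random disjoint planted $k$-cliques.

Sample further independent blocks from this distribution until there are $\lceil B^{(2-\tau)/(\tau-1)}\rceil$ in all, and order the blocks at random. The total number $n$ of vertices satisfies $B^{1/(\tau-1)}\le n\le2B^{1/(\tau-1)}$.

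Ask the player about every pair within a block, once and in a fixed order, with actions $a_0,a_1$. Draw the outcome from $P_1$ if the pair is an edge and from $2P_0-P_1$ if not. There are at most $nB\le n^\tau$ rounds. By approximating $v(\hat a^t)$, \emph{flag} the pair whenever $v(\hat a^t)\ge\Delta/2$, and only if $v(\hat a^t)\ge\Delta/4$.

For a vertex $i$ of $G$, let $W_i$ be the set of vertices of $G$ that form a flagged pair with $i$. Let $A$ be the $\pm1$ adjacency matrix of $G$ with zero diagonal, and write $A_W$ for its principal submatrix on $W$. The test accepts if some $i$ has
\begin{equation}\label{eq:accept}
 |W_i|\le2k/\kappa\qquad\text{and}\qquad\|A_{W_i}\|\ge k\Delta/10.
\end{equation}
It runs in polynomial time, and the argument below leaves room to approximate both thresholds.

\paragraph{The planted case.}
Suppose $G$ has a planted $k$-clique. Call a queried pair \emph{inner} if it lies in a planted clique, and \emph{outer} otherwise. The cliques cover at least half the vertices, so the number $I$ of inner pairs satisfies
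\[
 I\ge n(k-1)/4=\Omega\bigl(n^{1+\gamma(\tau-1)}\bigr)=\Omega\bigl(n^{(1+\tau)/2-\varepsilon/2}\bigr).
\]
For large $N$ the player's expected regret is therefore at most $I\Delta/4$.

Compare the player with the clustering formed by the planted cliques and singletons. Condition on the cliques, the player's coins and the earlier outcomes. On an inner pair the outcome has law $P_1$, so the expected regret is $\Delta-v(\hat a^t)\ge\Delta/2-\ones\{\text{flagged}\}$. On an outer pair the edge is a fresh fair coin, so the outcome has law $P_0$. By \eqref{eq:cost} the expected regret is then at least $\kappa\ones\{\text{flagged}\}$. If $F_{\rm in}$ and $F_{\rm out}$ count the flagged pairs of each kind, it follows that
\[
 \E[F_{\rm in}-\kappa F_{\rm out}]\ge I\Delta/4.
\]

Let $s_i$ and $o_i$ count the flagged inner and outer pairs at vertex $i$. Summed over the $2I/(k-1)$ clique vertices, these give $2F_{\rm in}$ and at most $2F_{\rm out}$. A uniformly random clique vertex $i$ thus has $\E[s_i-\kappa o_i]\ge(k-1)\Delta/4$. Since $s_i-\kappa o_i\le k-1$,
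\begin{equation}\label{eq:goodvertex}
 \Pr\bigl(s_i-\kappa o_i\ge(k-1)\Delta/8\bigr)\ge\Delta/8.
\end{equation}
Given the blocks, the unordered family of planted cliques and the whole game, the clique that came from $G$ is equally likely to be any member of the family. So \eqref{eq:goodvertex} also holds for a random vertex of that clique.

On this event $|W_i|\le s_i+o_i\le2k/\kappa$, and $W_i$ contains a clique of size $s_i\ge(k-1)\Delta/8$. Hence $\|A_{W_i}\|\ge s_i-1$, and \eqref{eq:accept} holds for large $N$. The test accepts with probability at least $\Delta/8$.

\paragraph{The null case.}
Let $G\sim G(N,1/2)$. For a fixed unit vector $z$, Hoeffding's inequality gives $\Pr(|z^\top Az|>t)\le2e^{-t^2/4}$. The norm of a symmetric $s\times s$ matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net of size at most $9^s$. Take $t=4\sqrt{s\log(9N)}$ and a union bound over nets, sets and sizes. With probability $1-O(N^{-3})$,
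\[
 \|A_W\|\le8\sqrt{|W|\log(9N)}\quad\text{for every vertex set }W.
\]
For large $N$ this rules out \eqref{eq:accept} for all $k\ge N^\gamma$ at once.

\paragraph{Amplification.}
Fix $\gamma'\in(\gamma,1/2)$. Given a graph on $N_0$ vertices, take $r:=\lceil\log N_0\rceil$ disjoint vertex sets of size $N:=\lfloor N_0/r\rfloor$. Run the test on each induced subgraph for every $k\in[N^\gamma,N]$, and accept if any run accepts.

On $G(N_0,1/2)$ the acceptance probability is $O(rN^{-3})\to0$. Now suppose a clique of size $\lceil N_0^{\gamma'}\rceil$ is planted. With probability tending to one, each of the $r$ sets contains at least $N^\gamma$ of its vertices. Given these counts, the subgraphs are independent planted clique instances, and each is tested with its correct $k$. The acceptance probability is therefore at least $1-(1-\Delta/8)^r-o(1)\to1$. This contradicts the planted clique hypothesis. \qed

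\end{document}
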